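\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\dom}{\operatorname{dom}}

\title{The reachable set of a linear system with persistent memory under traction on a strictly convex boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a wave equation with a scalar memory kernel in a smooth bounded region of $\R^d$, $d\ge2$, controlled by square integrable boundary tractions. Such controls produce states of infinite energy, and the known general theorems give only inclusions for the reachable set, even without memory. We determine this set when the boundary component which carries the control is strictly convex, the other components are clamped, and the control time exceeds the geometric control time. A state compatible with the clamping is reachable if and only if its energy, weighted with the distance from the convex component, is finite and its derivative normal to that component belongs to $L^2\times H^{-1}$. The system is both well posed and exactly controllable in this space, which does not depend on the kernel, the control region or the time. For the elastic system, this description can hold for all large times only if the component is strictly convex, and in a nonconvex example the reachable set never stops growing.
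\end{abstract}

\section{Introduction}

This paper is concerned with the following model of a viscoelastic body:
\begin{equation}\label{eq:memory}
w''=\Delta w+bw+\int_0^tK(t-s)w(s)\,ds .
\end{equation}
Here $w=w(x,t)$, $x\in\Omega$, and a prime is a time derivative. The body is clamped on $\Gamma_0$ and a traction $f$ is applied on $\Gamma_1$:
\begin{equation}\label{eq:data}
w(0)=w_0,\quad w'(0)=w_1,\qquad w=0\ \text{on }\Gamma_0,\qquad \partial_\nu w=f\ \text{on }\Gamma_1 .
\end{equation}
When $b=0$ and $K=0$ we get the \emph{associated wave equation}
\begin{equation}\label{eq:wave}
u''=\Delta u .
\end{equation}
The solutions of \eqref{eq:memory} and \eqref{eq:wave} with $f=0$ are called $\psi$ and $\phi$.

We make the following assumptions.
\begin{enumerate}
\item $\Omega\subset\R^d$, $d\ge2$, is a bounded connected open set with $C^\infty$ boundary. The boundary is the union of two disjoint closed sets $\Gamma_0$ and $\Gamma_1$. The set $\Gamma_0$ may be empty.
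\item The control belongs to $L^2(0,T;L^2(\omega))$, where $\omega\ne\emptyset$ is an open subset of $\Gamma_1$. It is zero on the rest of $\Gamma_1$.
\item $b$ is a real number and $K\in L^1_{\rm loc}[0,\infty)$ is a real function.
\item $\Gamma_1$ is \emph{strictly convex}: its principal curvatures are positive, the sign being the one for which this is true when $\Omega$ is a ball.
\end{enumerate}

Let $R_V(T)$ be the set of the states $(w(T),w'(T))$ which are reached from $w_0=w_1=0$, and let $R(T)$ be the corresponding set for \eqref{eq:wave}. The energy space is
\[
\cE=V\times H,\qquad H=L^2(\Omega),\qquad V=\{u\in H^1(\Omega):\ u=0\text{ on }\Gamma_0\}.
\]
The inclusion $\cE\subseteq R(T)$ was obtained with multipliers in \cite{Lions,LT89}, and under a sharper condition by Bardos, Lebeau and Rauch \cite{BLR}:

\begin{Theorem}[\cite{BLR}]\label{th:BLR}
Assume the geometric control condition at time $T_0$: every generalized ray of length $T_0$ meets $\omega$ at a nondiffractive point. Then $\cE\subseteq R(T)$ for $T>T_0$.
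\end{Theorem}

Pandolfi \cite{P18} transferred the inclusion to the system with memory. He proved $\cE\subseteq R_V(T)$ for large $T$ when $K$ is continuous, $\omega=\Gamma_1$, and the wave equation is controllable from $\Gamma_1$ both by traction and by deformation. His theorem needs only a $C^2$ boundary and no convexity.

These inclusions are strict, because a square integrable traction can create infinite energy when $d\ge2$. In the Sobolev scale the displacement has in general only $H^{2/3}$ regularity; see Tataru \cite{Tataru}, and \cite{LT91} for earlier results. Thus the system is known to be controllable in one space and to evolve in a larger one. This is why the control operator of \cite{P18} is unbounded, and its moment sequence is a Riesz--Fischer sequence but not a Riesz sequence. In Lions's Hilbert Uniqueness Method \cite{Lions}, the reachable set appears as the dual of a space $F$, defined as the abstract completion of the data in the norm $\|\phi\|_{L^2((0,T)\times\omega)}$.

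We identify these spaces. Let $r(x)$ be the distance of $x$ from $\Gamma_1$. Let $N=\chi(r)\partial_r$ be the derivative along the inner normals to $\Gamma_1$, cut off outside a collar of $\Gamma_1$. We introduce the Hilbert spaces
\begin{equation}\label{eq:X}
\begin{aligned}
W&=\{u\in L^2(\Omega):\ r^{1/2}\nabla u\in L^2(\Omega),\ Nu\in L^2(\Omega),\ u=0\text{ on }\Gamma_0\},\\
Z&=\{v\in L^2_{\rm loc}(\Omega):\ r^{1/2}v\in L^2(\Omega),\ Nv\in H^{-1}(\Omega)\},\\
\cX&=W\times Z,
\end{aligned}
\end{equation}
with their natural norms. As usual, $H^{-1}(\Omega)$ is the dual of $H^1_0(\Omega)$. Our main result is the following.

\begin{Theorem}\label{th:main}
Let Assumptions 1--4 hold.
\begin{itemize}
\item[(i)] For every $T>0$, every $(w_0,w_1)\in\cX$ and every control $f$, we have $(w,w')\in C([0,T];\cX)$, with continuous dependence on the data and on the control.
\item[(ii)] Suppose that every geodesic arc of $\Gamma_1$ of length $T_0>0$ meets $\omega$. Then $R_V(T)+\cE=\cX$ for $T\ge T_0$.
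\item[(iii)] Suppose in addition that $\cE\subseteq R(T_0)$. Then
\[
R(T)=\cX\quad\text{for }T\ge T_0,\qquad R_V(T)=\cX\quad\text{for }T>T_0 .
\]
\end{itemize}
\end{Theorem}

The dual statement says that Lions's space is $F=Z'\times W'$, with or without memory:

\begin{Corollary}\label{cor:F}
Under the hypotheses of Theorem~\ref{th:main}(iii), let $T>T_0$. There is $C$ such that every uncontrolled solution $\psi$ of finite energy satisfies
\[
C^{-1}\|\psi\|_{L^2((0,T)\times\omega)}\le\|\psi(0)\|_{Z'}+\|\psi'(0)\|_{W'}\le C\|\psi\|_{L^2((0,T)\times\omega)} .
\]
\end{Corollary}

\begin{Remark}
We comment on the hypotheses and on the space.
\begin{itemize}
\item If $\omega=\Gamma_1$, the condition in (ii) holds for every $T_0>0$. In this case, as soon as the wave equation reaches all the states of finite energy, its reachable set is exactly $\cX$.
\item The geodesics of a strictly convex $\Gamma_1$ are generalized rays. So, by Theorem~\ref{th:BLR}, the geometric control condition at time $T_0$ gives $R_V(T)=\cX$ for every $T>T_0$. For a strictly convex body controlled on its whole boundary, this holds for $T>\operatorname{diam}\Omega$.
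\item The reachable states have finite energy away from $\Gamma_1$. A wave of tangential frequency $\lambda$ which varies across a boundary layer of thickness $\lambda^{-2/3}$ has $W$-norm of order $\lambda^{2/3}$ times its $L^2$-norm. This agrees with the exponent in \cite{Tataru}.
\end{itemize}
\end{Remark}

Assumption 4 cannot be omitted, even when there is no memory:

\begin{Theorem}\label{th:sharp}
\begin{itemize}
\item[(a)] Let Assumptions 1 and 2 hold. If $R(T_1)=R(T_2)=\cX$ for two times $T_1<T_2$, then $\Gamma_1$ is strictly convex.
\item[(b)] There is a smooth plane region, with $\omega=\Gamma_1=\partial\Omega$, which satisfies the geometric control condition and in which $R(T_1)\subsetneq R(T_2)$ whenever $0<T_1<T_2$.
\end{itemize}
\end{Theorem}

In the example of (b) there is no state space at all in which the wave equation is both well posed and exactly controllable with square integrable tractions.

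Let us describe the closest earlier results. Graham and Russell \cite{GR} studied traction control in a ball by separation of variables. In the unit disc, a normalized Neumann eigenfunction with frequency $\mu>0$ and angular number $m$ has squared boundary norm $2\mu^2/(\mu^2-m^2)$. For the fully controlled elastic disc, the moment method therefore describes the reachable set in terms of Fourier--Bessel coefficients, and this suggests \eqref{eq:X}. For general regions, Tataru \cite{Tataru} and Barnett, Hassell and Tacy \cite{BHT} estimate Neumann traces in a modified boundary norm, with a weight which degenerates at the glancing directions; see \cite[Sect.~1.4]{BHT}. Here the boundary norm is that of $L^2$, and the unknown is the interior norm. To our knowledge, this norm had not been identified outside separable geometries. Our main estimate is an energy version of a classical fact: the angle of incidence is almost conserved, in relative terms, near a strictly convex boundary (see for example \cite{Melrose}). The treatment of the memory follows the compactness and regularity scheme of \cite{Pbook,P18}.

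The paper proceeds in this order. Section~\ref{sec:wave} shows that the wave equation is well posed in $\cX$, and Section~\ref{sec:reach} finds its reachable set. The memory is added in Section~\ref{sec:memory}, and the proof of Theorem~\ref{th:main} is completed in Section~\ref{sec:proof}. Theorem~\ref{th:sharp} is proved in Section~\ref{sec:sharp}.

\subsection{Notations and spaces}

Functions may be complex valued and dualities are bilinear. For a real target, the real part of a steering control is again a steering control.

Let $A$ be the Laplacian in $H$ with the homogeneous boundary conditions in \eqref{eq:data}. Let $\cF$ be the space of the pairs of finite linear combinations of its eigenfunctions. The elements of $\cF$ are smooth, and $\cF$ is dense in $\cE$. We put $\cE_{-1}=H\times V'$.

Fix a small $\delta>0$. In the collar $0\le r\le\delta$, which does not meet $\Gamma_0$, we use the coordinates $(r,y)$, where $y\in\Gamma_1$ is the nearest boundary point. The smooth cutoff $\chi(r)$ is $1$ for $r\le\delta/2$ and $0$ for $r\ge3\delta/4$. The spaces \eqref{eq:X} do not depend on this choice.

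Let $\kappa(y)$ be the shape operator of $\Gamma_1$, whose eigenvalues are the principal curvatures. Then $dx=J\,dr\,dy$ with $J=\det(I-r\kappa)$, and
\[
\Delta=J^{-1}\partial_rJ\partial_r+J^{-1}\operatorname{div}_y J(I-r\kappa)^{-2}\nabla_y .
\]
The subscript $y$ refers to the metric of $\Gamma_1$. Write $(I-r\kappa)^{-2}=I+r\,a(r,y)$, so that $a(0,y)=2\kappa(y)$. Under Assumption 4, $a$ is uniformly positive definite. Since $J=1$ at $r=0$, the operator $\Box=\partial_t^2-\Delta$ takes the form
\begin{equation}\label{eq:box}
\begin{gathered}
\Box=\Box_0-\partial_r^2+rG-h\partial_r-rY,\\
\Box_0=\partial_t^2-\Delta_y,\qquad G=G(r)=-\operatorname{div}_y a\nabla_y .
\end{gathered}
\end{equation}
Here $h$ is a smooth function and $Y$ is a smooth tangential vector field.

The first lemma does not use convexity.

\begin{Lemma}\label{le:spaces}
We have continuous dense embeddings $\cE\subset\cX\subset\cE_{-1}$. The embedding $W\subset H$ is compact, and $\|u\|_{L^2(\Gamma_1)}\le C\|u\|_W$.
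\end{Lemma}

\begin{proof}
The first embedding is clearly continuous. Multiplication by $1-\chi$ maps $\cX$ into $\cE$. So, to prove density, it is enough to approximate a state supported in $r\le3\delta/4$. We regard it as a pair of functions on $(0,\infty)\times\Gamma_1$ and replace $r$ with $r+\epsilon$. The translated state belongs to $\cE$. It converges in $\cX$ as $\epsilon\to0^+$, because these translations commute with derivatives and form a strongly continuous contraction semigroup in each of $L^2(dr\,dy)$, $L^2(r\,dr\,dy)$ and $H^{-1}$.

For $\varphi\in V$ put $\varphi_1=\chi J^{-1}\int_0^rJ\varphi\,ds\in H^1_0(\Omega)$. If $N^*$ is the formal transpose of $N$, then $\varphi+N^*\varphi_1=0$ for $r<\delta/2$. Hence, for $v\in H$,
\[
\Big|\int_\Omega v\varphi\,dx\Big|=\Big|\int_\Omega v(\varphi+N^*\varphi_1)\,dx-\langle Nv,\varphi_1\rangle\Big|\le C\|v\|_Z\|\varphi\|_V .
\]
So the embedding $H\subset V'$ extends continuously to $Z$. The extension is injective, since $v$ is recovered by testing with $C_c^\infty(\Omega)$. This gives $\cX\subset\cE_{-1}$, with dense range because $\cE\subset\cX$.

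Finally, $\|u(r,\cdot)\|_{L^2(\Gamma_1)}\le C\|u\|_W$ for $r\le\delta/2$, by the one-dimensional Sobolev inequality. This gives the trace estimate and also $\int_{r<\epsilon}|u|^2dx\le C\epsilon\|u\|_W^2$. Compactness follows from Rellich's theorem in $\{r>\epsilon\}$.
\end{proof}

\section{Preliminaries on the wave equation}\label{sec:wave}

Let $S(t)$ be the group of the uncontrolled wave equation, which acts on $\cE$ and on $\cE_{-1}$. A control enters the weak formulation as the source $\varphi\mapsto\int_{\Gamma_1}f\varphi\,dy$, which belongs to $L^2(0,T;V')$. Hence there is a unique solution with $(u,u')\in C([0,T];\cE_{-1})$. We call it $u_f$ when the initial data are zero, and we put
\[
\Lambda f=\Lambda_Tf=(u_f(T),u_f'(T)).
\]
We use two more standard facts. A distributed source in $L^1(0,T;H)$ contributes a term in $C([0,T];\cE)$. A smooth traction which vanishes near the initial time produces, from rest, a smooth solution.

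\subsection{An estimate for smooth solutions}

It is convenient to work with one more derivative. We put
\[
\cN(U_0,U_1)^2=\|U_0\|_W^2+\|\nabla U_0\|_W^2+\|U_1\|_W^2 ,
\]
where the norm of $W$ is used regardless of the values on $\Gamma_0$. For a function $U(x,t)$ we write $\cN(t)=\cN(U(t),U'(t))$. If $D$ is a first order differential operator in $(t,x)$ with smooth coefficients, then
\begin{equation}\label{eq:D}
\|DU(t)\|_W+\|DU(t)\|_{L^2(\Gamma_1)}\le C\cN(t).
\end{equation}

\begin{Lemma}\label{le:key}
Let $I=[t_0,t_1]$. Let $U\in C^\infty(\overline\Omega\times I)$ satisfy $\Box U=0$ and $U=0$ on $\Gamma_0$, and put $g=U_r|_{\Gamma_1}$. Then
\[
\sup_{t\in I}\cN(t)+\|U_{rr}\|_{L^2(I\times\Gamma_1)}\le C\big(\cN(t_0)+\|g\|_{H^1(I\times\Gamma_1)}\big).
\]
By time reversal, the same holds with $\cN(t_1)$ on the right.
\end{Lemma}

\begin{proof}
We may take $U$ real. Put $p=\chi U$ and $q=(1-\chi)U$. In Steps 1 and 2, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2((0,\infty)\times\Gamma_1,dr\,dy)$. Define
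\[
L=-\partial_r^2+rG,\qquad \ell(v,z)=(v_r,z_r)+(ra\nabla_yv,\nabla_yz),\qquad \ell(v)=\ell(v,v).
\]
By strict convexity, $\ell(v)+\|v\|^2$ is equivalent to $\|v\|_W^2$ for functions supported in the collar. By \eqref{eq:box} and \eqref{eq:D},
\begin{equation}\label{eq:p}
p''+Lp-\Delta_yp=F,\qquad \|F(t)\|_W\le C\cN(t),
\end{equation}
because $F$ is a first order operator applied to $U$.

\emph{Step 1: the energy of the form $\ell$.} We apply $\ell(\cdot,p')$ to \eqref{eq:p}. Since $Lp=-p_{rr}$ at $r=0$, integration by parts gives
\[
\ell(Lp,p')=(Lp,Lp')+\int_{\Gamma_1}p_{rr}\,g'\,dy .
\]
Let $X_1,\dots,X_d$ be the tangential projections on $\Gamma_1$ of the coordinate vector fields of $\R^d$. They act in the variable $y$, do not depend on $r$, and satisfy $\sum|X_jv|^2=|\nabla_yv|^2$. Thus $-\Delta_y=\sum X_j^*X_j$. We have
\[
\ell(X_j^*v,z)-\ell(v,X_jz)=(r[G,X_j^*]v,z).
\]
The commutator is a tangential operator of order two. After one integration by parts in $y$, the right side is bounded by $C\|v\|_W\|z\|_W$. We use this with $v=X_jp$ and $z=p'$. For
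\[
E_1=\tfrac12\Big(\ell(p')+\|Lp\|^2+\sum_j\ell(X_jp)\Big)
\]
we obtain
\begin{equation}\label{eq:E1}
E_1'\le C\cN^2-\int_{\Gamma_1}p_{rr}\,g'\,dy .
\end{equation}

\emph{Step 2: the boundary term.} Put $P=-\Delta_y+rG$ and $v=p_r$. Let $P_r$ and $P_{rr}$ be the operators obtained by differentiating the coefficients of $P$. From \eqref{eq:p},
\[
v''-v_{rr}+Pv=F_r-P_rp,\qquad v|_{r=0}=g .
\]
We multiply by $v_r$ and use the identities
\begin{align*}
(v''-v_{rr},v_r)&=\frac d{dt}(v',v_r)+\frac12\int_{\Gamma_1}\big(|g'|^2+|p_{rr}|^2\big)dy,\\
(Pv,v_r)&=-\frac12\int_{\Gamma_1}|\nabla_yg|^2dy-\frac12(P_rv,v),\\
-(P_rp,v_r)&=\int_{\Gamma_1}a\nabla_yp\cdot\nabla_yg\,dy+(P_rv+P_{rr}p,v).
\end{align*}
The $H^1$-norms of $p$ and $v$, the norm $\|F_r\|$ and the boundary norm of $\nabla_yp$ are bounded by $C\cN$. Therefore
\begin{equation}\label{eq:Rellich}
\frac d{dt}(v',v_r)+\frac12\int_{\Gamma_1}|p_{rr}|^2dy\le C\big(\cN^2+\|\nabla_yg\|^2_{L^2(\Gamma_1)}\big).
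\end{equation}

\emph{Step 3: the remaining terms.} Put
\[
E_2=\frac12\int_\Omega\big(U^2+|U'|^2+|\nabla U|^2+|\nabla q'|^2+|\Delta q|^2\big)dx .
\]
The function $q$ vanishes on $\partial\Omega$. The function $\Box q=[\Delta,\chi]U$ is supported in a fixed compact subset of $\Omega$, so its $H^1$-norm is at most $C\cN$. Hence
\begin{equation}\label{eq:E2}
E_2'=\int_\Omega(UU'+\nabla q'\cdot\nabla\Box q)\,dx-\int_{\Gamma_1}gU'dy\le C\big(\cN^2+\|g\|^2_{L^2(\Gamma_1)}\big).
\end{equation}

We claim that $E_1+E_2$ is equivalent to $\cN^2$. The upper bound is clear. Conversely, $E_2$ controls $q$ in $H^2$ and $q'$ in $H^1$. The sum $E_1+E_2$ controls $p'$ and every $X_jp$ in $W$. So it controls $\nabla_yp_r$ and $rGp$ in $L^2$, and then also $p_{rr}=rGp-Lp$. This proves the claim.

Since $|(v',v_r)|\le C\cN^2$, we can fix $\epsilon>0$ so that $E=E_1+E_2+\epsilon(v',v_r)$ is still equivalent to $\cN^2$. From \eqref{eq:E1}--\eqref{eq:E2} and Young's inequality,
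\[
E'+\frac\epsilon4\int_{\Gamma_1}|U_{rr}|^2dy\le C\big(E+\|g\|^2_{H^1(\Gamma_1)}+\|g'\|^2_{L^2(\Gamma_1)}\big).
\]
Gronwall's inequality ends the proof.
\end{proof}

\subsection{The wave equation in the space $\cX$}

If $U$ solves the wave equation, so does $u=U+U'$. The corresponding transformation of the states is
\[
\Theta(U_0,U_1)=(U_0+U_1,\ U_1+\Delta U_0).
\]
It maps $\cF$ bijectively onto $\cF$.

\begin{Lemma}\label{le:theta}
Let $U_0,U_1\in C^\infty(\overline\Omega)$ vanish on $\Gamma_0$. Then
\[
\|\Theta(U_0,U_1)\|_\cX\le C\cN(U_0,U_1).
\]
If $\partial_\nu U_0=0$ on $\Gamma_1$, then also $\cN(U_0,U_1)\le C\|\Theta(U_0,U_1)\|_\cX$.
\end{Lemma}

\begin{proof}
We have $N\Delta U_0=\Delta NU_0+[N,\Delta]U_0$. Both $\Delta$ and $[N,\Delta]$ map $H^1$ to $H^{-1}$, and $\|NU_0\|_{H^1}\le C\cN$. This gives the first inequality.

For the second, let $(u_0,u_1)=\Theta(U_0,U_1)$ and $z=u_0-u_1=(1-\Delta)U_0$. The boundary conditions and Lemma~\ref{le:spaces} give
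\[
\|U_0\|_{H^1}\le C\|z\|_{V'}\le C\|z\|_Z .
\]
Next, $NU_0\in H^1_0(\Omega)$ and $(1-\Delta)NU_0=Nz+[N,\Delta]U_0$. Hence $\|NU_0\|_{H^1}\le C\|z\|_Z$.

For $r<\delta/2$ we have
\[
(-\Delta_y+rG)U_0=z+\partial_r^2U_0+\text{terms of order at most one in }U_0 .
\]
The operator on the left is elliptic on the closed manifold $\Gamma_1$, uniformly in $r$. We apply the elliptic estimate for each $r$ and integrate its square with the weight $r$. This bounds $r^{1/2}\nabla_y^2U_0$ in $L^2(\{r<\delta/2\})$ by $C\|z\|_Z$. In $\{r>\delta/4\}$ the $H^2$-norm of $U_0$ has the same bound, by local elliptic regularity up to $\Gamma_0$. Finally, $U_1=u_0-U_0$ and $\|z\|_Z\le C\|(u_0,u_1)\|_\cX$.
\end{proof}

\begin{Theorem}\label{th:wp}
The group $S(t)$ restricts to a strongly continuous group on $\cX$. For every $T>0$, the map $f\mapsto(u_f,u_f')$ is continuous from $L^2((0,T)\times\Gamma_1)$ to $C([0,T];\cX)$.
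\end{Theorem}

\begin{proof}
On $\cF$, the map $\Theta$ commutes with $S(t)$. So Lemma~\ref{le:key}, with $g=0$, and Lemma~\ref{le:theta} give $\|S(t)\xi\|_\cX\le C_T\|\xi\|_\cX$ for $\xi\in\cF$ and $|t|\le T$. The first statement follows by density.

For the second statement it is enough to prove
\begin{equation}\label{eq:adm}
\sup_{0\le t\le T}\|(u_f(t),u_f'(t))\|_\cX\le C\|f\|_{L^2}\qquad\text{for }f\in C_c^\infty((0,T)\times\Gamma_1).
\end{equation}
Let $\{e_j\}$ be an orthonormal basis of $L^2(\Gamma_1)$ with $(1-\Delta_y)e_j=\lambda_j^2e_j$, $\lambda_j\ge1$. Let $\hat f_j(\tau)$ be the Fourier transform in time of the $j$-th coefficient of $f$. Fix $\rho\in C_c^\infty(-1/2,1/2)$ equal to $1$ near $0$. We define smooth functions $g(t,y)$ and $v(t,r,y)$ by
\[
\hat g_j=\frac{1-\rho(\tau/\lambda_j)}{1+i\tau}\,\hat f_j,\qquad
\hat v_j=\frac{e^{-rs_j}}{s_j}\,\rho(\tau/\lambda_j)\hat f_j,\qquad s_j=(\lambda_j^2-\tau^2)^{1/2}.
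\]
As $\partial_\nu=-\partial_r$, we have $f=g+g'+\partial_\nu v$. On the support of $\hat g_j$ we have $\lambda_j\le C|\tau|$, so that
\begin{equation}\label{eq:g}
\|g\|_{H^1(\R\times\Gamma_1)}\le C\|f\|_{L^2}.
\end{equation}

On the support of $\hat v_j$ we have $|\tau|\le\lambda_j/2\le s_j\le\lambda_j$. By the Schwarz inequality in $\tau$,
\[
|\lambda_jv_j|+|\partial_rv_j|+|v_j'|\le C\lambda_j^{1/2}e^{-r\lambda_j/2}\|\hat f_j\|_{L^2(\R)}
\]
for every $t$. Moreover $(\Box_0-\partial_r^2+1)v=0$, so \eqref{eq:box} gives
\[
|\Box(\chi v)|\le C\big(|v|+|\nabla v|+r|\nabla_y^2v|\big).
\]
Using Plancherel's theorem and $\int_0^\infty(1+r^2\lambda^2)e^{-\lambda r}dr=3/\lambda$, we conclude that
\begin{equation}\label{eq:v}
\sup_t\|(\chi v,\chi v')(t)\|_\cE+\|\Box(\chi v)\|_{L^2(\R\times\Omega)}\le C\|f\|_{L^2}.
\end{equation}

Let $\beta_0(t)$ be smooth, zero for $t\le-1$ and equal to $1$ for $t\ge-1/2$. Let $U$ be the smooth solution of the wave equation which starts from rest at $t=-2$, with traction $\beta_0g$. Put $\tilde u=U+U'+\chi v$. Lemmas~\ref{le:key} and~\ref{le:theta}, with \eqref{eq:g} and \eqref{eq:v}, show that the state of $\tilde u$ is bounded in $\cX$ by $C\|f\|_{L^2}$ on $[0,T]$.

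On this interval $\partial_\nu\tilde u=f$. So $u_f-\tilde u$ has homogeneous boundary conditions. Its initial state is bounded in $\cX$, and its source $-\Box(\chi v)$ is bounded in $L^2$, both by $C\|f\|_{L^2}$. The first statement and the energy estimate now give \eqref{eq:adm}.
\end{proof}

\section{The reachable set of the wave equation}\label{sec:reach}

We now construct a control which reaches a given element of $\cX$ up to an error of finite energy. The construction is simplest when $d=2$ and $\omega=\Gamma_1$. Let $\Phi$ be an uncontrolled solution, and switch on $\Phi'$ by a factor $\beta(t)$. This creates the error $2\beta'\Phi''$, which is too singular. On the other hand, $\Box\Phi_r$ equals $2\kappa\Phi''$ up to admissible terms. So the singular error cancels for
\[
u=\beta\Phi'-\chi\beta'\kappa^{-1}\Phi_r .
\]
The traction of $u$ is $\beta'\kappa^{-1}\Phi_{rr}$, which Lemma~\ref{le:key} bounds in $L^2$. In general, $\beta$ has to be replaced by an operator which switches on each boundary geodesic while it crosses $\omega$.

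\begin{Theorem}\label{th:modulo}
If every geodesic arc of $\Gamma_1$ of length $T$ meets $\omega$, then $R(T)+\cE=\cX$.
\end{Theorem}

\begin{proof}
The inclusion in $\cX$ follows from Theorem~\ref{th:wp}. For the converse we construct linear maps $\xi\mapsto f$ and $\xi\mapsto e$ on $\cF$ such that
\begin{equation}\label{eq:goal}
\xi=\Lambda f+e,\qquad \|f\|_{L^2((0,T)\times\omega)}+\|e\|_\cE\le C\|\xi\|_\cX .
\end{equation}
By density and Theorem~\ref{th:wp}, \eqref{eq:goal} then extends to every $\xi\in\cX$.

\emph{Step 1: two operators on the boundary.} Let $\Sigma=(0,T)\times\Gamma_1$. Let $\Psi^k$ be the class of the classical pseudodifferential operators of order $k$ on $\Sigma$ whose kernels have compact support in $\Sigma\times\Sigma$. We use only their Sobolev continuity and the calculus of principal symbols \cite[Sect.~18.1]{Hormander}.

The set $\omega$ is open and the unit tangent bundle of $\Gamma_1$ is compact. So there is $\theta\in C_c^\infty((0,T)\times\omega)$, $\theta\ge0$, such that $\int_0^T\theta(s,y(s))\,ds>0$ for every unit speed geodesic $y(\cdot)$.

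The principal symbol of $\Box_0$ is $\sigma=|\eta|^2-\tau^2$. Let $\mathcal C$ be the set of the nonzero covectors $(t,y,\tau,\eta)$ with $\sigma=0$. The bicharacteristic through a point of $\mathcal C$, parametrized by time, projects to a unit speed geodesic $y(\cdot)$ with $y(t)=y$. On $\mathcal C$ we define
\[
m=\int_0^T\theta(s,y(s))\,ds,\qquad \alpha=\frac1m\int_0^t\theta(s,y(s))\,ds .
\]
These functions are smooth and homogeneous of degree zero. We have $\alpha=0$ near $t=0$ and $\alpha=1$ near $t=T$. The Hamilton field $H_\sigma$ satisfies $H_\sigma t=-2\tau$ and $H_\sigma m=0$, so that
\[
H_\sigma\alpha=-2\tau\theta/m\qquad\text{on }\mathcal C .
\]

Fix a smooth function $\beta(t)$ equal to $0$ near $0$ and to $1$ near $T$. Choose $M,Q\in\Psi^0$ whose principal symbols restrict on $\mathcal C$ to
\[
\alpha-\beta\qquad\text{and}\qquad-\frac{\tau^2\,\theta}{m\;\kappa\eta\cdot\eta}
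\]
respectively. The denominator is positive by strict convexity. We take $Q$ of the form $\theta Q_0$ with $Q_0\in\Psi^0$, so that every function in its range is supported in $(0,T)\times\omega$.

On $\mathcal C$, the principal symbol of $[\Box_0,\beta+M]\partial_t\in\Psi^2$ is $\tau H_\sigma\alpha=-2\tau^2\theta/m$. The symbol of $G(0)$ is $2\kappa\eta\cdot\eta$, so $QG(0)$ has the same principal symbol on $\mathcal C$. Since $d\sigma\ne0$ on $\mathcal C$, the difference of the two symbols is $\sigma$ times a smooth symbol of degree zero. Consequently
\begin{equation}\label{eq:division}
[\Box_0,\beta+M]\partial_t-QG(0)=B_0\Box_0+B_1,\qquad B_0\in\Psi^0,\quad B_1\in\Psi^1 .
\end{equation}

\emph{Step 2: the control.} Given $\xi\in\cF$, let $\Phi$ be the uncontrolled solution with $\Theta(\Phi(T),\Phi'(T))=\xi$. It is smooth, and
\begin{equation}\label{eq:xi}
\xi=(\Phi(T),\Phi'(T))+(\Phi'(T),\Phi''(T)).
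\end{equation}
Lemmas~\ref{le:key} and~\ref{le:theta} give
\begin{equation}\label{eq:Phi}
\sup_{0\le t\le T}\cN(\Phi(t),\Phi'(t))+\|\Phi_{rr}\|_{L^2(\Sigma)}\le C\|\xi\|_\cX .
\end{equation}
We let $M$ and $Q$ act in the variables $(t,y)$ for each fixed $r$, and we define
\[
u=\beta\Phi'+\chi\,(M\Phi'+Q\Phi_r).
\]
This function is smooth and vanishes on $\Gamma_0$. It is zero near $t=0$ and equals $\Phi'$ near $t=T$. Since $\Phi_r=0$ on $\Gamma_1$, its traction is
\[
f=\partial_\nu u=-Q(\Phi_{rr}|_\Sigma).
\]
So $f$ is supported in $(0,T)\times\omega$, and $\|f\|_{L^2}\le C\|\xi\|_\cX$ by \eqref{eq:Phi}.

\emph{Step 3: the error.} We write $v\equiv z$ when the space-time $L^2$-norm of $v-z$ is at most $C\|\xi\|_\cX$. Expressions which involve $(r,y)$ are considered in the collar. By \eqref{eq:Phi} and $\Phi''=\Delta\Phi$, the following are $\equiv0$, time derivatives included:
\begin{itemize}
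\item $\Phi$ and its first derivatives;
\item the first derivatives of $\Phi_r$;
\item the second derivatives of $\Phi$, multiplied by $r^{1/2}$.
\end{itemize}
Hence \eqref{eq:box}, and the equation $\Box\Phi=0$ differentiated with respect to $r$, give
\begin{equation}\label{eq:two}
\Box_0\Phi\equiv0,\qquad \Box\Phi_r\equiv-G(0)\Phi .
\end{equation}
The operators $M$ and $Q$ commute with $r$ and with $\partial_r$. Their commutators with $\Box_0$ and with $G(r)-Y$ have order one, uniformly in $r$. Therefore
\begin{align*}
\Box(M\Phi')&=[\Box_0,M]\Phi'+r[G-Y,M]\Phi'-[h,M]\Phi_r'\equiv[\Box_0,M]\Phi',\\
\Box(Q\Phi_r)&=Q\Box\Phi_r+[\Box_0+r(G-Y),Q]\Phi_r-[h,Q]\Phi_{rr}\equiv-QG(0)\Phi .
\end{align*}
Also $\Box(\beta\Phi')=[\Box_0,\beta]\Phi'\equiv\chi[\Box_0,\beta]\Phi'$, since $1-\chi$ vanishes near $\Gamma_1$. The commutator $[\Box,\chi]$ involves only one derivative, namely $\partial_r$, so $[\Box,\chi](M\Phi'+Q\Phi_r)\equiv0$. Adding these relations and using \eqref{eq:division} and \eqref{eq:two}, we find
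\[
\Box u\equiv\chi\big([\Box_0,\beta+M]\partial_t-QG(0)\big)\Phi=\chi(B_0\Box_0\Phi+B_1\Phi)\equiv0 .
\]

The difference $u-u_f$ has zero initial and boundary data, and its source is $\Box u$. Its final state $(\Phi'(T),\Phi''(T))-\Lambda f$ is therefore bounded in $\cE$ by $C\|\xi\|_\cX$. The same bound holds for $(\Phi(T),\Phi'(T))$, by \eqref{eq:Phi}. Now \eqref{eq:goal} follows from \eqref{eq:xi}.
\end{proof}

The sets $R(T)$ increase with $T$ and are contained in $\cX$. So, under the hypotheses of Theorem~\ref{th:main}(iii), we have proved
\begin{equation}\label{eq:elastic}
R(T)=\cX\qquad\text{for every }T\ge T_0 .
\end{equation}

\section{The solutions of the system with persistent memory}\label{sec:memory}

Put $\cK w=bw+K*w$. The solution of \eqref{eq:memory}--\eqref{eq:data} is defined by the Volterra equation
\begin{equation}\label{eq:Volterra}
(w,w')(t)=(u,u')(t)+\int_0^tS(t-s)\big(0,(\cK w)(s)\big)\,ds ,
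\end{equation}
where $u$ is the elastic solution with the same data and control. This equation has a unique solution in $C([0,T];\cE_{-1})$, which depends continuously on $(u,u')$. Since $\cK w\in C([0,T];H)$, the integral belongs to $C([0,T];\cE)$. Together with Theorem~\ref{th:wp}, this proves Theorem~\ref{th:main}(i).

For zero initial data put $\Lambda_Vf=(w(T),w'(T))$.

\begin{Lemma}\label{le:compact}
The operator $\Lambda_V-\Lambda$ is compact from $L^2((0,T)\times\omega)$ to $\cE$.
\end{Lemma}

\begin{proof}
The map $f\mapsto w$ is bounded into $C([0,T];W)\cap C^1([0,T];V')$. By Lemma~\ref{le:spaces} and the Arzel\`a--Ascoli theorem, it is compact into $C([0,T];H)$. The integral in \eqref{eq:Volterra} at $t=T$ is continuous from this space to $\cE$.
\end{proof}

In particular $R_V(T)+\cE=R(T)+\cE$. So Theorem~\ref{th:main}(ii) follows from Theorem~\ref{th:modulo}.

We turn to the adjoints. The pairing
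\[
\{\xi,\zeta\}=\langle\xi_0,\zeta_1\rangle+\langle\xi_1,\zeta_0\rangle
\]
puts $\cE$ and $\cE_{-1}$ in duality. It identifies the dual of $\cX$ with $\cY=Z'\times W'$. By Lemma~\ref{le:spaces}, the embeddings $\cE\subset\cY\subset\cE_{-1}$ are continuous and dense. We have $\{S(t)\xi,\zeta\}=\{\xi,S(t)\zeta\}$, so $S(t)$ is a strongly continuous group on $\cY$ too. We call $\cA$ its generator in $\cY$. On $\cF$ it is given by $\cA\zeta=(\zeta_1,A\zeta_0)$.

For $\zeta\in\cF$, let $\phi$ and $\psi$ be the uncontrolled solutions with initial state $\zeta$, and put
\[
\cO\zeta=\phi|_\omega,\qquad \cO_V\zeta=\psi|_\omega .
\]
Then
\begin{equation}\label{eq:dual}
\{\Lambda_Vf,\zeta\}=\int_0^T\!\!\int_\omega f(T-t)\,(\cO_V\zeta)(t)\,dy\,dt ,
\end{equation}
and likewise for $\Lambda$ and $\cO$. Indeed, let $\{\varphi_n\}$ be a real orthonormal basis with $A\varphi_n=-\mu_n^2\varphi_n$. Let $s_n$ solve $s_n''+\mu_n^2s_n=\cK s_n$ with $s_n(0)=0$, $s_n'(0)=1$. The Fourier coefficients of $w$ and $\psi$ are
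\[
w_n=s_n*\int_\omega f\varphi_n\,dy,\qquad \psi_n=\zeta_{0,n}s_n'+\zeta_{1,n}s_n ,
\]
and \eqref{eq:dual} follows.

Since $\Lambda$ and $\Lambda_V$ are bounded into $\cX$, the maps $\cO$ and $\cO_V$ extend continuously from $\cY$ to $L^2(0,T;L^2(\omega))$, for every $T$. On $\cE$ they are the ordinary traces.

For $F\in L^1(0,T;H)$, let $z_F\in C([0,T];V)$ be the solution of $z''=Az+F$ with zero initial data. If $\zeta\in\cY$, then \eqref{eq:Volterra} gives
\begin{equation}\label{eq:split}
\psi=\phi+z_{\cK\psi}\in C([0,T];Z'),\qquad \cO_V\zeta=\cO\zeta+z_{\cK\psi}|_\omega .
\end{equation}

\section{The proof that the system with memory reaches every state of $\cX$}\label{sec:proof}

Assume the hypotheses of Theorem~\ref{th:main}(iii) and let $T>T_0$. By \eqref{eq:elastic} and duality,
\begin{equation}\label{eq:obs}
\|\zeta\|_\cY\le C\|\cO\zeta\|_{L^2(0,T_0;L^2(\omega))}.
\end{equation}
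The operator $\Lambda$ has a bounded right inverse $\Pi$ on $\cX$. By Lemma~\ref{le:compact}, $\Lambda_V\Pi$ is a compact perturbation of the identity. So $R_V(T)$ is closed and has finite codimension in $\cX$. Its annihilator is the finite dimensional space
\[
\mathcal I=\{\zeta\in\cY:\ \cO_V\zeta=0\text{ on }(0,T)\}.
\]
We must show that $\mathcal I=\{0\}$. We use the next lemma, which is proved at the end of the section.

\begin{Lemma}\label{le:regular}
We have $\mathcal I\subseteq\dom\cA^2$.
\end{Lemma}

For $\zeta\in\cF$, the solution with initial state $\cA^2\zeta$ is $A\psi=\psi''-\cK\psi$. Hence
\begin{equation}\label{eq:invariant}
\cO_V\cA^2\zeta=(\cO_V\zeta)''-\cK\cO_V\zeta .
\end{equation}
For large $\lambda$, the operator $(\lambda-\cA)^2$ is an isomorphism from $\dom\cA^2$ to $\cY$ and maps $\cF$ onto $\cF$. So $\cF$ is dense in $\dom\cA^2$, and \eqref{eq:invariant} holds on $\dom\cA^2$ in the sense of distributions in $t$. By Lemma~\ref{le:regular}, $\cA^2$ maps $\mathcal I$ into itself.

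If $\mathcal I\ne\{0\}$, it contains an eigenvector $\zeta$ of $\cA^2$. The two components of $\zeta$ belong to the same eigenspace of $A$. Thus $\psi=s_n'(t)\zeta_0+s_n(t)\zeta_1$ for some $n$. The functions $s_n'$ and $s_n$ are linearly independent on $(0,T)$, so $\zeta_0$ and $\zeta_1$ vanish on $\omega$. Then $\cO\zeta=0$, and \eqref{eq:obs} gives $\zeta=0$, a contradiction.

Therefore $R_V(T)=\cX$, which is Theorem~\ref{th:main}(iii). Corollary~\ref{cor:F} follows from \eqref{eq:dual}, since $\Lambda_V$ is bounded and onto $\cX$.

\paragraph{The proof of Lemma~\ref{le:regular}.}
We write $\mathcal H^1$ for $H^1(0,T;L^2(\omega))$ and begin with three observations.

\begin{itemize}
\item[(A)] \emph{A vector $\zeta\in\cY$ belongs to $\dom\cA$ if and only if $\cO\zeta\in\mathcal H^1$. In this case $(\cO\zeta)'=\cO\cA\zeta$.}

Indeed, $\cO$ maps $(S(\epsilon)\zeta-\zeta)/\epsilon$ to the difference quotient of $\cO\zeta$. This gives the direct implication and the formula. Conversely, if $\cO\zeta\in\mathcal H^1$, its difference quotients are bounded in $L^2(0,T_0;L^2(\omega))$ for $0<\epsilon<T-T_0$. By \eqref{eq:obs}, $(S(\epsilon)\zeta-\zeta)/\epsilon$ is bounded in the Hilbert space $\cY$. Hence $\zeta\in\dom\cA$.

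\item[(B)] \emph{If $v\in Z'$ then $(0,v)\in\dom\cA$.}

Indeed, $\cA(0,v)=(v,0)$ for finite sums of eigenfunctions. These are dense in $Z'$, we have $Z'\subset H\subset W'$, and $\cA$ is closed.

\item[(C)] \emph{If $F\in L^1(0,T;Z')$ then $z_F\in C^1([0,T];Z')$ and $z_F|_\omega\in\mathcal H^1$.}

Suppose first that $F$ takes values in the span of finitely many eigenfunctions. Then $z_F'(t)$ is the first component of $\int_0^tS(t-s)(F(s),0)\,ds$. The continuity of $\cO$ and Minkowski's inequality give
\[
\|z_F'\|_{C([0,T];Z')}+\|z_F'\|_{L^2((0,T)\times\omega)}\le C\|F\|_{L^1(0,T;Z')} .
\]
The general case follows by density.
\end{itemize}

Now let $\zeta\in\mathcal I$ and $F=\cK\psi\in C([0,T];Z')$. By \eqref{eq:split} and (C), we have $\cO\zeta=-z_F|_\omega\in\mathcal H^1$. So $\zeta\in\dom\cA$ by (A). It follows that $\psi=\phi+z_F\in C^1([0,T];Z')$. Hence $F$ is absolutely continuous and
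\[
F'=\cK\psi'+K(t)\psi(0)\in L^1(0,T;Z').
\]
The function $z_F'$ is the sum of $z_{F'}$ and of the uncontrolled elastic solution with initial state $(0,F(0))$. Thus
\[
\cO\cA\zeta=-z_{F'}|_\omega-\cO(0,F(0)).
\]
The first term belongs to $\mathcal H^1$ by (C), and the second by (B) and (A). A last application of (A) gives $\cA\zeta\in\dom\cA$. \qed

\section{The proof that convexity cannot be omitted}\label{sec:sharp}

In this section there is no memory and Assumption 4 is dropped.

\paragraph{The proof of Theorem~\ref{th:sharp}(a).}
By Lemma~\ref{le:spaces} and the closed graph theorem, $\Lambda_{T_1}$ and $\Lambda_{T_2}$ are bounded operators onto $\cX$. For $0\le s\le T_2-T_1$ we have $S(s)\Lambda_{T_1}f=\Lambda_{T_2}\tilde f$, where $\tilde f$ is a translate of $f$ extended by zero. By the open mapping theorem, these operators $S(s)$ are uniformly bounded on $\cX$.

Let $e$ be a unit vector, and suppose that the segment from $x_0$ to $x_0+se$ lies in $\Omega$. For a smooth function $c$ supported near $x_0$, put
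\[
u_k=k^{-1}c(x-te)\exp\big(ik(x\cdot e-t)\big),\qquad 0\le t\le s .
\]
Then $\Box u_k=O(1/k)$ in $L^2$. So $u_k$ differs by $O(1/k)$ in $\cE$ from the uncontrolled solution with the same initial state. Moreover
\[
\lim_{k\to\infty}\|(u_k,u_k')(t)\|_\cX^2=2\int_\Omega\big(r+(N\cdot e)^2\big)|c(x-te)|^2dx .
\]
We shrink the support of $c$ to $x_0$ and obtain
\begin{equation}\label{eq:ray}
r(x_0+se)\le C\big(r(x_0)+(N(x_0)\cdot e)^2\big),
\end{equation}
with $C$ independent of the segment.

Suppose that $\kappa(y_0)e_0\cdot e_0\le0$ for some $y_0\in\Gamma_1$ and some unit tangent vector $e_0$. Take $e=(1-\epsilon^2)^{1/2}e_0-\epsilon\nu(y_0)$ with $\epsilon>0$ small. Taylor's formula for the signed distance gives
\[
r(y_0+se)\ge\epsilon s-C_1s^3
\]
for small $s>0$, with a fixed $C_1>0$. So $y_0+se\in\Omega$ for $0<s\le s_\epsilon=(\epsilon/2C_1)^{1/2}$. In \eqref{eq:ray} we let $x_0$ tend to $y_0$ along this segment. We get $\epsilon s_\epsilon/2\le C\epsilon^2$, which is false for small $\epsilon$. \qed

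\paragraph{The proof of Theorem~\ref{th:sharp}(b).}
We use reflected Gaussian beams \cite{Ralston}. Consider a billiard trajectory on a compact time interval, with endpoints in $\Omega$ and finitely many transversal reflections. The construction gives approximate solutions of frequency $k\to\infty$, with one beam concentrated on each segment. The errors in the equation and in the Neumann condition can be made $O(k^{-n})$ in $C^n$, for any fixed $n$. At a reflection, the incident and reflected beams have the same trace to leading order. Removing the errors changes the solution by $o(1)$ in $\cE$, and so changes its trace by $o(1)$ in $L^2$. We call $\phi_k$ the resulting exact solutions.

We normalize the first beam to have $L^2$-norm $1$, so that its energy is asymptotic to $k^2$. If the trajectory meets the boundary at an angle $\vartheta$ with the tangent, the energy flux of the incident beam is asymptotic to $k^2\sin\vartheta$ times the squared $L^2$-norm of its trace. This squared norm therefore tends to $1/\sin\vartheta$. The same identity shows that the reflected beam again has norm tending to $1$. Hence, on any subinterval $I$ whose endpoints are not reflection times,
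\begin{equation}\label{eq:beam}
\lim_{k\to\infty}\int_I\int_{\partial\Omega}|\phi_k|^2=\sum_{t_j\in I}\frac4{\sin\vartheta_j},
\end{equation}
where $t_j$ and $\vartheta_j$ are the times and angles of the reflections.

Take a noncircular ellipse and a billiard trajectory through a focus, other than the major axis. Its chords $c_0,c_1,\dots$ pass alternately through the two foci and converge to the major axis \cite[Ch.~4]{Tabachnikov}. After discarding finitely many of them, we may assume that $c_0$ differs from every later chord. Choose an interior point $y_0$ of $c_0$ which lies neither on the major axis nor on a later chord. By convergence, $y_0$ has positive distance from $\bigcup_{n\ge1}c_n$.

Let $\Omega$ be the interior of the ellipse, minus a small closed disc which is tangent to $c_0$ at $y_0$ and disjoint from the closure of that union. Every generalized ray meets the outer boundary within a bounded time, and no point of this boundary is diffractive. So the geometric control condition holds.

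Suppose that $R(T_2)\subseteq R(T_1)$ for some $T_1<T_2$. The operators $\Lambda_{T_i}$ are bounded into $\cE_{-1}$, and an inclusion of ranges implies an inequality between the adjoints \cite{Douglas}. So every uncontrolled solution of finite energy satisfies
\begin{equation}\label{eq:Douglas}
\int_0^{T_2}\!\!\int_{\partial\Omega}|\phi|^2\le C\int_0^{T_1}\!\!\int_{\partial\Omega}|\phi|^2 .
\end{equation}
Choose $t_*\in(T_1,T_2)$ which is not a reflection time of the focal trajectory issued from $y_0$. Consider the nearby trajectory which leaves the disc at $y_0$ with a small angle $\vartheta>0$. Up to time $t_*$ it does not meet the disc again. The number of its reflections on the ellipse is bounded, and their angles stay away from zero, as $\vartheta\to0$.

We run this trajectory backwards, so that it arrives at $y_0$ at time $t_*$, and we continue it slightly beyond the reflection at $y_0$. We insert the corresponding solutions $\phi_k$ in \eqref{eq:Douglas} and let $k\to\infty$. By \eqref{eq:beam}, we get $4/\sin\vartheta\le C'$ with $C'$ independent of $\vartheta$. This is false for small $\vartheta$. \qed

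\end{document}
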